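# A Short Proof of the Learning Rates for Adaptive Multiscale Approximations to Data and Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liao, Maggioni and Vigogna stated learning rates for two adaptive estimators built from local principal components: one approximates a $d$-dimensional set in $\mathbb R^D$, the other a function on that set. We derive both rates from one short argument. As in the existing proofs, we work on a given multiscale tree with bounded branching, shrinking cells and a spectral gap in each cell. The only probabilistic tool is Bernstein's inequality for vectors. In the geometric theorem we also remove a hypothesis: quasi-orthogonality across scales always holds, with constant one. In the regression theorem we keep that hypothesis, assume bounded responses, and clip the local fits as in the journal version. An example shows that the clipping cannot be omitted.**

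## I. Introduction

Let $x_1,\dots,x_n$ be independent samples from a probability measure $\rho$ carried by a set $\mathcal M\subset\mathbb R^D$ of intrinsic dimension $d<D$. Liao, Maggioni and Vigogna [1] study two problems: (I) **geometric learning** of $\mathcal M$ by pieces of $d$-planes; (II) **regression on $\mathcal M$** from noisy function values. Their estimators build on Geometric Multi-Resolution Analysis (GMRA) [4], [5]. They fit a linear model on each cell of a tree and refine wherever the fits at consecutive scales differ by more than a threshold. Theorems 1 and 2 of [1] give rates that do not involve $D$ and that adapt to unknown regularity.

The proofs appeared in [2] and [3], and follow the scheme of Binev, Cohen, Dahmen, DeVore and Temlyakov [6], [7]. The error is split into four terms, using common refinements and coarsenings of empirical and population partitions. These terms are controlled through separate tail bounds for the local statistics, the variance on a partition and the refinement criterion. Both papers assume quasi-orthogonality, the technical condition left unstated in [1].

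We prove the two theorems together from three facts.

1. Local PCA obeys a one-sided Pythagorean theorem, so the geometric bias telescopes (Lemma 1).
2. Each local fit is a Lipschitz function of a single moment matrix (Lemma 2).
3. Bernstein's inequality controls all cells on a single event (Lemma 3).

On that event the argument is deterministic, and one split into bias and variance completes it.

Several ingredients are borrowed. The comparison of the empirical tree with two population trees, and the separate treatment of cells of small mass, come from [6]. Analyzing thresholding deterministically on one good event is classical for wavelets [10]. The subspace estimate in Lemma 2 is the curvature argument of Vu and Lei [9, Lemma 4.2], which we reprove. For piecewise constant fits the bias telescopes by exact orthogonality [6], [8]. Its one-sided counterpart for GMRA, in Lemma 1, appears to be new.

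## II. Multiscale Geometric Approximations

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The empirical measure is $\rho_n$, and the norms of $L^2(\rho)$ and $L^2(\rho_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. Null sets are ignored, and $n>d$ throughout.

### A. Geometric Multi-Resolution Analysis

**1. Multiscale tree.** Let $\mathcal T$ be a tree of cells of positive measure, in which the cells of scale $j\ge0$ form a partition $\Lambda^j$ of the compact set $\mathcal M$, and $\Lambda^0=\{\mathcal M\}$. We abbreviate the cell $C^{j,k}$ of [1] to $C$. Let $c_C$ and $\Sigma_C$ be the mean and covariance of $\rho$ conditioned on $C$. For each cell $C$ of scale $j$ we assume:

- **(T1)** $C$ is the union of at most $a$ cells of scale $j+1$, its children;
- **(T2)** $|x-c_C|\le\theta_2 2^{-j}$ on $C$;
- **(T3)** the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma_C$ satisfy $\lambda_d\ge\theta_3 4^{-j}/d$ and $\lambda_{d+1}\le\theta_4\lambda_d$, where $\theta_3>0$ and $0<\theta_4<1$.

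These are conditions (A1), (A2), (A4), (A5) of [2], to which [1] refers. Put $\vartheta:=(a,\theta_2,\theta_3,\theta_4)$. The two theorems need neither the cell count (A3) nor a lower bound on $\rho(C)$. As in [2], [3], the tree is regarded as given: if it is built from an independent sample, we condition on that sample. We do not revisit its construction.

**2. Local projections.** Let $V_C$ be the span of the top $d$ eigenvectors of $\Sigma_C$, and let $\mathcal P_C$ be the orthogonal projection onto $c_C+V_C$. Let $\mathcal T^n$ consist of the cells holding at least $d$ samples. On these cells, $\widehat V_C$ and $\widehat{\mathcal P}_C$ are defined in the same way from $\rho_n$, with ties broken arbitrarily. A child of such a cell that holds fewer than $d$ samples uses its parent's fit. Any other convention satisfying (2) below works equally well.

For a partition $\Lambda$ into cells, put $\mathcal P_\Lambda:=\sum_{C\in\Lambda}\mathcal P_C\mathbf 1_C$. We use the same notation for every family of local fits.

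### B. Adaptive geometric approximations

A *proper subtree* $\mathcal S$ is a set of cells closed under taking parents. If $\mathcal S$ is finite, its outer leaves (the cells outside $\mathcal S$ whose parent is in $\mathcal S$) form a partition $\Lambda(\mathcal S)$. We set $\Lambda(\emptyset):=\{\mathcal M\}$. For $C$ of scale $j$, define

$$\Delta_C:=\|(\mathcal P_{\Lambda^j}-\mathcal P_{\Lambda^{j+1}})\mathbf 1_C\|,\qquad \widehat\Delta_C:=\|(\widehat{\mathcal P}_{\Lambda^j}-\widehat{\mathcal P}_{\Lambda^{j+1}})\mathbf 1_C\|_n,$$

the latter for $C\in\mathcal T^n$.

Let $\tau_n:=\kappa\sqrt{(\log n)/n}$. Adaptive GMRA forms the smallest proper subtree $\widehat{\mathcal T}$ containing every $C\in\mathcal T^n$ with $\widehat\Delta_C\ge2^{-j}\tau_n$. It returns $\widehat{\mathcal P}_{\widehat\Lambda}$, where $\widehat\Lambda:=\Lambda(\widehat{\mathcal T})$.

Likewise, let $\mathcal T_\eta$ be the smallest proper subtree containing every $C$ with $\Delta_C\ge2^{-j}\eta$, and let $\#_j\mathcal T_\eta$ count its cells of scale $j$. For $d\ge3$ and $s>0$, the **geometric model class $\mathcal B_s$** is defined by

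$$|\rho|_{\mathcal B_s}^p:=\sup_{\eta>0}\eta^p\sum_{j\ge0}4^{-j}\,\#_j\mathcal T_\eta<\infty,\qquad p=\frac{2(d-2)}{2s+d-2}.$$

The definition in [1] also takes a supremum over trees and includes quasi-orthogonality, so it is more restrictive.

**Theorem 1.** *Assume (T1)–(T3), and let $d\ge3$ and $\nu>0$. There is $\kappa_0(\vartheta,d,\nu)$ such that, whenever $\kappa\ge\kappa_0$ and $\rho\in\mathcal B_s$ for some $s>0$,*

$$\mathbb P\left\{\|X-\widehat{\mathcal P}_{\widehat\Lambda}X\|\ge c_1\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d-2}}\right\}\le n^{-\nu},$$

*with $c_1=c_1(\vartheta,d,s,|\rho|_{\mathcal B_s},\kappa,\nu)$. Moreover $\mathbb E\|X-\widehat{\mathcal P}_{\widehat\Lambda}X\|^2\lesssim(\log n/n)^{\frac{2s}{2s+d-2}}$.*

Here $X$ is the identity map, and the constant in $\lesssim$ depends on the same parameters as $c_1$.

## III. Multiscale Regression on $\mathcal M$

Now the samples $(x_i,y_i)$ are drawn from a measure $\rho$ on $\mathcal M\times[-M,M]$, and the target is $f_\rho(x):=\mathbb E[y\mid x]$. Cell masses and (T1)–(T3) refer to the marginal on $\mathcal M$.

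For $C\in\mathcal T^n$, take any least squares fit to the data in $C$ among affine functions of $\widehat{\mathcal P}_Cx$, and clip its values to $[-M,M]$. Call the result $\widehat f_C$. Children outside $\mathcal T^n$ again use their parent's fit. Define $f_C$ in the same way from $\rho$ and $\mathcal P_C$. Clipping is part of the estimator in [3] but is not mentioned in [1]. Section V shows that the mean squared error can be infinite without it.

In this problem we set

$$\Delta_C:=\|(f_{\Lambda^j}-f_{\Lambda^{j+1}})\mathbf 1_C\|,\qquad\widehat\Delta_C:=\|(\widehat f_{\Lambda^j}-\widehat f_{\Lambda^{j+1}})\mathbf 1_C\|_n.$$

These are $W^{j,k}$ and $\widehat W^{j,k}$ in [1]. Define $\widehat{\mathcal T}$, $\widehat\Lambda$ and $\mathcal T_\eta$ as before, without the factor $2^{-j}$ in the thresholds. The **functional model class $\mathcal B_s$** is defined by

$$|f_\rho|^p_{\mathcal B_s}:=\sup_{\eta>0}\eta^p\,\#\mathcal T_\eta<\infty,\qquad p=\frac{2d}{2s+d}.$$

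The assumption left unstated in [1] is quasi-orthogonality [3, Definition 7]: for every nonempty finite proper subtree $\mathcal S$,

$$\Big\|\sum_{j\ge0}\ \sum_{C\in\Lambda^j\setminus\mathcal S}(f_{\Lambda^j}-f_{\Lambda^{j+1}})\mathbf 1_C\Big\|^2\le B_0\sum_{C\notin\mathcal S}\Delta_C^2.\tag{1}$$

**Theorem 2.** *Assume (T1)–(T3) and $|y|\le M$, and let $d\ge1$ and $\nu>0$. There is $\kappa_0(\vartheta,d,M,\nu)$ such that, whenever $\kappa\ge\kappa_0$, $f_\rho\in\mathcal B_s$ for some $s>0$, and (1) holds, the clipped estimator satisfies*

$$\mathbb P\left\{\|f_\rho-\widehat f_{\widehat\Lambda}\|\ge c_1\Big(\frac{\log n}{n}\Big)^{\frac{s}{2s+d}}\right\}\le n^{-\nu},$$

*with $c_1=c_1(\vartheta,d,M,s,|f_\rho|_{\mathcal B_s},B_0,\kappa,\nu)$. Moreover $\mathbb E\|f_\rho-\widehat f_{\widehat\Lambda}\|^2\lesssim(\log n/n)^{\frac{2s}{2s+d}}$.*

## IV. Proofs

We treat both problems at once, for any $d\ge1$. We assume (T1)–(T3), and also (1) in the case of regression. The common notation is:

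| | target $g$ | fits $g_C,\ \widehat g_C$ | weight $w_C$ | $b$ | $B$ |
|---|---|---|---|---|---|
| geometry | $X$ | $\mathcal P_C,\ \widehat{\mathcal P}_C$ | $2^{-j}$ | $4\theta_2$ | $1$ |
| regression | $f_\rho$ | $f_C,\ \widehat f_C$ | $1$ | $2M$ | $B_0+1$ |

Each fitted plane meets the convex hull of its cell or of the parent cell, and each fitted function is clipped. Hence

$$|g-g_C|\le bw_C\quad\text{and}\quad|g-\widehat g_C|\le bw_C\quad\text{on }C.\tag{2}$$

Let $Q_C:=\sum_{C'}(g_C-g_{C'})\mathbf 1_{C'}$, where $C'$ runs over the children of $C$, and define $\widehat Q_C$ likewise. Then $\Delta_C=\|Q_C\|$, $\widehat\Delta_C=\|\widehat Q_C\|_n$ and $|Q_C|\le2bw_C$. Put

$$\delta:=\sqrt{(\log n)/n},\qquad N(\eta):=\sum_{C\in\mathcal T_\eta}w_C^2.$$

The letter $K$ denotes constants, changing from place to place, that depend only on $\vartheta,d,\nu$ and, in regression, $M$.

### A. Approximation error

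**Lemma 1.** *For every finite proper subtree $\mathcal S$,*
$$\|g-g_{\Lambda(\mathcal S)}\|^2\le B\sum_{C\notin\mathcal S}\Delta_C^2.$$

*Proof. Geometry.* Let $C'$ be a child of $C$, let $\Pi,\Pi'$ be the orthogonal projectors onto $V_C,V_{C'}$, and put $v:=x-c_{C'}$. Then

$$x-\mathcal P_{C'}x=(I-\Pi')v,\qquad\mathcal P_{C'}x-\mathcal P_Cx=(\Pi'-\Pi)v+\text{const}.$$

Since $v$ has mean zero on $C'$,

$$\int_{C'}\langle x-\mathcal P_{C'}x,\ \mathcal P_{C'}x-\mathcal P_Cx\rangle\,d\rho=-\rho(C')\operatorname{tr}\big(\Pi\,(I-\Pi')\Sigma_{C'}\big)\le0.$$

Indeed, $\Pi'$ commutes with $\Sigma_{C'}$, so both $\Pi$ and $(I-\Pi')\Sigma_{C'}$ are positive semidefinite. Write $R_C:=\int_C|x-\mathcal P_Cx|^2d\rho$. Expanding the square on each child gives

$$R_C\le\Delta_C^2+\sum_{C'}R_{C'}.$$

Iterate this from $\Lambda(\mathcal S)$ down to a fine scale $j$. The remainder $\sum_{C\in\Lambda^j}R_C$ is at most $\theta_2^24^{-j}$, which tends to zero.

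*Regression.* On $C$, the fit $f_C$ is at least as close to $f_\rho$ in $L^2$ as any constant, because constants are among the competitors and clipping only reduces the error. By (T2) and the density of continuous functions, $f_{\Lambda^j}\to f_\rho$ in $L^2$. The series in (1) therefore telescopes to $f_{\Lambda(\mathcal S)}-f_\rho$, which settles the case $\mathcal S\neq\emptyset$. For $\mathcal S=\emptyset$, split off the root term and use Cauchy–Schwarz. ∎

In the geometric case $\sum_{C\notin\mathcal S}Q_C=\mathcal P_{\Lambda(\mathcal S)}X-X$. Thus Lemma 1 proves the quasi-orthogonality assumed in [2], with constant one.

### B. Stability of the local fits

On a cell $C$ of scale $j$ we use the coordinate $u:=(x-c_C)/(\theta_22^{-j})$. It has mean zero and $|u|\le1$. By (T3), its covariance $\Sigma$ satisfies

$$\lambda_d(\Sigma)-\lambda_{d+1}(\Sigma)\ge\gamma:=\frac{(1-\theta_4)\theta_3}{d\,\theta_2^2}.$$

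Let $z:=(1,u,y/M)$, omitting the last entry in the geometric case, and put

$$\varepsilon_C:=\Big|\int_Czz^T\,d(\rho_n-\rho)\Big|.$$

Note that $|zz^T|\le3$ and $|\rho_n(C)-\rho(C)|\le\varepsilon_C$.

**Lemma 2.** *If $C\in\mathcal T^n$, then $|\widehat g_C-g_C|\le Kw_C\,\varepsilon_C/\rho(C)$ on $C$.*

*Proof.* Let $E$ and $\widehat E$ denote averages over $C$ under $\rho$ and $\rho_n$. The identity

$$\rho(C)(\widehat E-E)zz^T=\int_Czz^Td(\rho_n-\rho)+\big(\rho(C)-\rho_n(C)\big)\widehat Ezz^T$$

shows that $e:=|(\widehat E-E)zz^T|\le4\varepsilon_C/\rho(C)$. So it suffices to prove the bound $Kw_Ce$.

The empirical mean $\widehat u:=\widehat Eu$ satisfies $|\widehat u|\le\min(e,1)$. Hence the empirical covariance $\widehat\Sigma:=\widehat Euu^T-\widehat u\widehat u^T$ satisfies $|\widehat\Sigma-\Sigma|\le2e$.

Let $\Pi,\widehat\Pi$ project onto $V_C,\widehat V_C$. Write $\Pi-\widehat\Pi=(I-\widehat\Pi)\Pi-\widehat\Pi(I-\Pi)$. Each of the two products has trace $\frac12|\Pi-\widehat\Pi|^2$. Also $\Pi\Sigma\succeq\lambda_d(\Sigma)\Pi$ and $(I-\Pi)\Sigma\preceq\lambda_{d+1}(\Sigma)(I-\Pi)$. This gives the first inequality in

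$$\frac\gamma2|\Pi-\widehat\Pi|^2\le\operatorname{tr}\big((\Pi-\widehat\Pi)\Sigma\big)\le\operatorname{tr}\big((\Pi-\widehat\Pi)(\Sigma-\widehat\Sigma)\big)\le2e\,|\Pi-\widehat\Pi|.$$

The second holds because $\operatorname{tr}(\widehat\Pi\widehat\Sigma)\ge\operatorname{tr}(\Pi\widehat\Sigma)$. Therefore $|\Pi-\widehat\Pi|\le4e/\gamma$.

*Geometry.* The claim follows from
$$\widehat{\mathcal P}_Cx-\mathcal P_Cx=\theta_22^{-j}\big[(I-\widehat\Pi)\widehat u+(\widehat\Pi-\Pi)u\big].$$

*Regression.* Rescale so that $M=1$. If $e>\gamma/4$, the claim follows from (2). Otherwise $\lambda_d(\widehat\Sigma)\ge\gamma-2e\ge\gamma/2$. Before clipping, the two fits are $Ey+\langle\beta,u\rangle$ and $\widehat Ey+\langle\widehat\beta,u-\widehat u\rangle$, where $\beta\in V_C$ and $\widehat\beta\in\widehat V_C$ solve the normal equations

$$\Sigma\beta=\Pi r,\qquad\widehat\Sigma\widehat\beta=\widehat\Pi\widehat r,\qquad r:=E[yu],\quad\widehat r:=\widehat E[y(u-\widehat u)].$$

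Here $|r|,|\widehat r|\le1$ and $|\widehat r-r|\le2e$. In particular $|\widehat\beta|\le2/\gamma$, and so

$$\gamma\,|\Pi(\widehat\beta-\beta)|\le|\Sigma(\widehat\beta-\beta)|=|(\Sigma-\widehat\Sigma)\widehat\beta+\widehat\Pi\widehat r-\Pi r|\le Ke,$$
$$|(I-\Pi)(\widehat\beta-\beta)|=|(\widehat\Pi-\Pi)\widehat\beta|\le Ke.$$

The two fits thus differ by at most $e+|\widehat\beta-\beta|+|\widehat\beta||\widehat u|\le Ke$. Clipping does not increase the difference. ∎

### C. One event for all cells

We use Bernstein's inequality for vectors ([11]; see [12, Lemma 2] for this form). Let $h$ take values in a Euclidean space of any dimension, with $|h|\le1$, and let $t>0$. Then, with probability at least $1-2\exp(-t)$,

$$\Big|\int h\,d(\rho_n-\rho)\Big|\le\|h\|\sqrt{\frac{2t}n}+\frac{2t}n.\tag{3}$$

**Lemma 3.** *With probability at least $1-n^{-\nu}$, every cell $C\in\mathcal T$ satisfies*

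$$\varepsilon_C\le K\big(\delta\sqrt{\rho(C)}+\delta^2\big),\qquad\big|\,\|Q_C\|_n-\Delta_C\big|\le K\delta w_C.\tag{4}$$

*Proof.* We first show that cell masses decay geometrically. Let $C'$ lie $k$ scales below $C$, and let $u'$ be its center in the coordinate of $C$. Then

$$\gamma\le\operatorname{tr}\Sigma\le E|u-u'|^2\le4^{-k}+4\big(1-\rho(C')/\rho(C)\big).$$

Fix $k$ with $4^{-k}\le\gamma/2$, so that $\rho(C')\le(1-\gamma/8)\rho(C)$. It follows that

$$\rho(C)\le(1-\gamma/8)^{\lfloor j/k\rfloor}\quad\text{for all }C\in\Lambda^j.\tag{5}$$

Hence there is a scale $J\le K\log n$ at which all cells have mass at most $\delta^2$. By (T1), at most $n^K$ cells have scale $\le J$. For each of them apply (3) to

$$h=\tfrac13zz^T\mathbf 1_C\qquad\text{and}\qquad h=|Q_C|^2/(2bw_C)^2.$$

Take $t=K\log n$ so large that the total failure probability is at most $n^{-\nu}$.

The first choice of $h$ gives the first bound in (4). For the second, put $\alpha:=\Delta_C/(2bw_C)$ and $\widehat\alpha:=\|Q_C\|_n/(2bw_C)$. Since $h^2\le h$, we get $|\widehat\alpha^2-\alpha^2|\le K(\delta\alpha+\delta^2)$. Either $|\widehat\alpha-\alpha|\le\delta$, or we may divide by $\widehat\alpha+\alpha\ge\max(\alpha,\delta)$. In both cases $|\widehat\alpha-\alpha|\le K\delta$.

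A cell $C$ of scale greater than $J$ lies in a cell $C_0$ of scale $J$, so $\rho(C)+\rho_n(C)\le2\rho(C_0)+\varepsilon_{C_0}\le K\delta^2$. For such a cell, (4) follows from $|zz^T|\le3$ and $|Q_C|\le2bw_C$. ∎

By (5), the points $x_i$ are almost surely distinct. All sufficiently fine cells then hold at most one sample and are never selected. So $\widehat{\mathcal T}$ is almost surely finite, and $\widehat\Lambda$ is a partition.

### D. Thresholding

**Proposition 1.** *There is $\kappa_0$, depending on the same parameters as $K$, such that for $\kappa\ge\kappa_0$, with probability at least $1-n^{-\nu}$,*

$$\|g-\widehat g_{\widehat\Lambda}\|^2\le KB\Big(\delta^2+\int_0^{2\tau_n}\eta\,N(\eta)\,d\eta\Big).$$

*Proof.* We work on the event of Lemma 3.

*Local fits.* Every cell that carries an empirical fit satisfies

$$\|(\widehat g_C-g_C)\mathbf 1_C\|+\|(\widehat g_C-g_C)\mathbf 1_C\|_n\le K\delta w_C.\tag{6}$$

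To see this, call $C$ *heavy* if $\rho(C)\ge L\delta^2$. By (4), we can fix the constant $L\ge1$ so that heavy cells have $\varepsilon_C\le\rho(C)/2$ and $n\rho(C)/2\ge d$. A heavy cell then belongs to $\mathcal T^n$ and has $\rho_n(C)\le2\rho(C)$. Lemma 2 and (4) give $|\widehat g_C-g_C|\le K\delta w_C/\sqrt{\rho(C)}$ on it, which implies (6). Any other cell has $\rho(C)+\rho_n(C)\le K\delta^2$, and (6) follows from (2).

*Selected tree.* For $C\in\mathcal T^n$, applying (6) to $C$ and its children gives $\|\widehat Q_C-Q_C\|_n\le K\delta w_C$. With (4) this yields, for a constant $K_1$,

$$|\widehat\Delta_C-\Delta_C|\le K_1\delta w_C.$$

The same bound holds outside $\mathcal T^n$ if we set $\widehat\Delta_C:=0$ there, since those cells are not heavy and $\Delta_C\le2bw_C\sqrt{\rho(C)}$. Let $\kappa_0:=\max(1,2K_1)$. Then $|\widehat\Delta_C-\Delta_C|\le\tau_nw_C/2$ for every cell, and therefore

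$$\mathcal T_{2\tau_n}\subseteq\widehat{\mathcal T}\subseteq\mathcal T_{\tau_n/2}.$$

*Bias.* By the first inclusion, $\Delta_C/w_C<2\tau_n$ for $C\notin\widehat{\mathcal T}$. Also, $C\in\mathcal T_\eta$ whenever $\eta\le\Delta_C/w_C$. Lemma 1 now gives

$$\|g-g_{\widehat\Lambda}\|^2\le B\sum_{C\notin\widehat{\mathcal T}}w_C^2\int_0^{\Delta_C/w_C}2\eta\,d\eta\le2B\int_0^{2\tau_n}\eta\,N(\eta)\,d\eta.$$

*Variance.* By (6), (T1) and the second inclusion,

$$\|g_{\widehat\Lambda}-\widehat g_{\widehat\Lambda}\|^2\le K\delta^2\sum_{C\in\widehat\Lambda}w_C^2\le K\delta^2\big(1+aN(\tau_n/2)\big).$$

Since $N$ is nonincreasing and $\delta\le\tau_n$, we have $\delta^2N(\tau_n/2)\le8\int_0^{\tau_n/2}\eta N(\eta)\,d\eta$. The triangle inequality completes the proof. ∎

*Proof of Theorems 1 and 2.* We may assume $\nu\ge1$. In both problems, membership in $\mathcal B_s$ says that $N(\eta)\le A\eta^{-p}$, where $0<p<2$ and $A$ is $|\rho|^p_{\mathcal B_s}$ or $|f_\rho|^p_{\mathcal B_s}$. Since $\delta\le1$, Proposition 1 gives, with probability at least $1-n^{-\nu}$,

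$$\|g-\widehat g_{\widehat\Lambda}\|^2\le KB\Big(1+\frac{A(2\kappa)^{2-p}}{2-p}\Big)\Big(\frac{\log n}n\Big)^{1-p/2}.$$

The exponent $1-p/2$ equals $\frac{2s}{2s+d-2}$ in Theorem 1 and $\frac{2s}{2s+d}$ in Theorem 2. By (2) the squared error never exceeds $b^2$, so the exceptional event adds at most $b^2/n$ to its expectation. ∎

## V. Examples

**Curves and surfaces.** Proposition 1 also gives the geometric rates for $d=1,2$ mentioned in [1]. Assume (T1)–(T3) and the cell count $\#\Lambda^j\le2^{jd}/\theta_1$, which is (A3) of [2]. If $\Delta_C\ge\eta w_C$, then $\rho(C)\ge\eta^2/(4b^2)$. By (5), $\mathcal T_\eta$ therefore has depth at most $K\log(2+1/\eta)$. Scale $j$ contributes at most $2^{j(d-2)}/\theta_1$ to $N(\eta)$, so $N(\eta)\lesssim\log^{d-1}(2+1/\eta)$. Taking $\nu=1$ and $\kappa\ge\kappa_0$, we obtain

$$\mathbb E\|X-\widehat{\mathcal P}_{\widehat\Lambda}X\|^2\lesssim\frac{\log^dn}n,\qquad d=1,2.$$

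**Regression without clipping.** Let $x$ be uniform on the segment $\mathcal M=[0,1]$ with its dyadic tree, and let $y$ be an independent fair sign. Then $f_\rho=0$, and all hypotheses of Theorem 2 hold for every $s$. Fix $\kappa$, take $n$ large, and run the estimator without clipping.

With positive probability, $x_3,\dots,x_n$ are nearly equispaced in $[\frac12,1]$, with labels $+1$ to the left of $\frac34$ and $-1$ to the right. A line cannot fit this step, so $\widehat\Delta_{[1/2,1]}$ exceeds an absolute constant, and the root belongs to $\widehat{\mathcal T}$.

Independently, with positive probability, $x_1,x_2\in[0,\frac12)$ and $y_1=-y_2$. On both events, the fits inside $[0,\frac12)$ interpolate their data, so this cell belongs to $\widehat\Lambda$. Its fit has slope $\pm2/|x_1-x_2|$, and hence squared error at least $|x_1-x_2|^{-2}/24$. This quantity has infinite expectation. The mean squared error bound of [1, Theorem 2] therefore needs a safeguard such as the clipping of [3].

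## References

[1] W. Liao, M. Maggioni, and S. Vigogna, "Learning adaptive multiscale approximations to data and functions near low-dimensional sets," in *IEEE Information Theory Workshop*, 2016.

[2] W. Liao and M. Maggioni, "Adaptive geometric multiscale approximations for intrinsically low-dimensional data," *Journal of Machine Learning Research*, vol. 20, no. 98, pp. 1–63, 2019, arXiv:1611.01179.

[3] W. Liao, M. Maggioni, and S. Vigogna, "Multiscale regression on unknown manifolds," *Mathematics in Engineering*, vol. 4, 2022, arXiv:2101.05119.

[4] W. K. Allard, G. Chen, and M. Maggioni, "Multi-scale geometric methods for data sets II: Geometric multi-resolution analysis," *Applied and Computational Harmonic Analysis*, vol. 32, no. 3, pp. 435–462, 2012.

[5] M. Maggioni, S. Minsker, and N. Strawn, "Multiscale dictionary learning: Non-asymptotic bounds and robustness," *Journal of Machine Learning Research*, vol. 17, pp. 1–51, 2016.

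[6] P. Binev, A. Cohen, W. Dahmen, R. DeVore, and V. Temlyakov, "Universal algorithms for learning theory part I: Piecewise constant functions," *Journal of Machine Learning Research*, vol. 6, pp. 1297–1321, 2005.

[7] P. Binev, A. Cohen, W. Dahmen, and R. DeVore, "Universal algorithms for learning theory part II: Piecewise polynomial functions," *Constructive Approximation*, vol. 26, no. 2, pp. 127–152, 2007.

[8] E. Cecini, E. De Vito, and L. Rosasco, "Multi-scale vector quantization with reconstruction trees," arXiv:1907.03875, 2019.

[9] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Annals of Statistics*, vol. 41, no. 6, pp. 2905–2947, 2013, arXiv:1211.0373.

[10] D. L. Donoho, "De-noising by soft-thresholding," *IEEE Transactions on Information Theory*, vol. 41, no. 3, pp. 613–627, 1995.

[11] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, pp. 1679–1706, 1994.

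[12] S. Smale and D.-X. Zhou, "Learning theory estimates via integral operators and their approximations," *Constructive Approximation*, vol. 26, no. 2, pp. 153–172, 2007.
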